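\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\title{Calibration and Approachability for Teams\\ with Private Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\maketitle

\begin{abstract}
A team plays a finite repeated game with vector payoffs against Nature. Its
members share a source of randomness, but each of them observes only a private
signal, whose law may depend on the actions of everybody. We prove that,
whatever the number of members and the signalling structure, a closed convex
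set is approachable if and only if it is approachable against i.i.d.\
sequences. The proof turns any finite protocol designed for i.i.d.\ outcomes
into a strategy with the same guarantee against an adaptive opponent, up to an
error of order $1/\log n$. This order cannot be improved.

We then identify the maximal information of each member, construct jointly
calibrated and internally consistent strategies, and extend Aumann and
Maschler's theorem on the uniform value to an uninformed team. Already with two
members, the approachability of an orthant is undecidable.
\end{abstract}

\section*{Introduction}
Several basic theorems on repeated games express the same principle: what can
be achieved against an opponent who repeats a fixed mixed action can be achieved
against any opponent. Blackwell~\cite{Blackwell} proved that a convex set is
approachable as soon as every mixed action of the opponent has a response whose
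payoff lies in the set. With partial monitoring, a stationary opponent reveals
only his \textsl{flag}, the list of the laws of the signals, and
Rustichini~\cite{Rustichini} showed that the best payoff guaranteed by the
knowledge of the average flag can be obtained against every sequence.
Perchet~\cite{Perchet10} derived both results, together with the internal
consistency of Lehrer and Solan~\cite{LehrerSolan}, from the calibration theorem
of Foster and Vohra~\cite{FosterVohra}: the player forecasts the flag and
responds to his forecast. This led to the characterization of approachable
convex sets with partial monitoring (Perchet~\cite{Perchet11}). Kwon and
Perchet~\cite{KwonPerchet} later obtained the optimal rate $n^{-1/3}$ for
polytopes, and Lattimore~\cite{Lattimore} showed that stationary opponents even
determine the exponent of the regret.

In all these works a single player collects all the observations. We ask
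whether the principle still holds when they are scattered among the members of
a team. Three difficulties appear. Nobody can, in general, estimate the average
payoff or compute the state of a common algorithm. Since signals depend on
actions, members can talk to each other, but through channels that Nature
controls and may jam. Finally, a team can exploit correlations between signals
that none of its members is able to detect (Example~\ref{excopy}), so that
responding to forecasts is no longer enough.

\medskip

Our main result, in section~\ref{secmain}, is that the principle holds for every
finite team and every signalling structure, provided that the members share a
source of randomness. Moreover, when a convex set is not approachable, Nature
keeps the largest possible expected distance by drawing one mixed action at
random and repeating it forever. Shared randomness is needed even with full
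monitoring. Teams without it were studied, in that case, by Collina, Fullerton,
Liu and Weinberg~\cite{Collina}; see Gossner and Tomala~\cite{GossnerTomala} for
real payoffs and imperfect monitoring.

The construction uses many time scales. That a bounded sequence looks stationary
at most scales was noticed by Drucker~\cite{Drucker} and by Feige, Koren and
Tennenholtz~\cite{Feige} (see also Qiao and Valiant~\cite{QiaoValiant}). Mixing
over scales at every stage comes from the swap regret algorithms of Dagan,
Daskalakis, Fishelson and Golowich~\cite{Dagan} and of Peng and
Rubinstein~\cite{PengRubinstein}. It was applied to calibration by
Peng~\cite{Peng} and by Fishelson, Golowich, Mohri and Schneider~\cite{FGMS},
and Fishelson and Mohri~\cite{FishelsonMohri} reached the rate $1/\log n$ with
harmonic weights. The forecasts of~\cite{FishelsonMohri} are averages of past
outcomes with prescribed weights, so they can be computed coordinate by
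coordinate; this already gives joint calibration when each member sees one
coordinate of the outcome. These algorithms assume that outcomes are observed
whatever is played. We simulate instead an arbitrary interactive protocol, whose
transcript is known to nobody, by resampling its partial transcripts from one
block of stages to the next.

\medskip

In section~\ref{secflags} we determine what replaces the flag for a member of a
team, and we extend to teams the results of~\cite{Perchet10} on calibration and
internal regret. In section~\ref{secpayoffs} we give a one-stage
characterization for additive payoffs and show that no characterization can be
decidable. We also prove the existence of the uniform value when an uninformed
team faces an informed player, and check that our error term has the right
order.

\section{Team games: from stationary opponents to approachability}\label{secmain}

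\subsection{Approachability}
A team with members $k\in\{1,\dots,K\}$ plays a repeated game against Nature.
Member $k$ has a finite set of actions $I^k$ and a finite set of signals $S^k$,
and Nature has a finite set of actions $J$. We write $I=\prod_kI^k$ and
$S=\prod_kS^k$. The game is given by a payoff mapping $\rho:I\times J\to\R^d$
and a signalling mapping $s:I\times J\to\Delta(S)$, both extended multilinearly.
Norms without subscript are Euclidean and we assume that $\|\rho(i,j)\|\le1$. No
assumption is made on $s$.

At stage $n$ a \textsl{device} draws $\omega_n$ uniformly in $[0,1]$,
independently of the past, and shows it to all the members. They choose
$i_n=(i_n^k)_k\in I$ while Nature chooses $j_n\in J$. The payoff is
$\rho_n=\rho(i_n,j_n)$, a profile of signals $s_n$ is drawn with law
$s(i_n,j_n)$, and member $k$ observes $s_n^k$ only.

A strategy $\sigma$ of the team gives each $i_n^k$ as a measurable function of
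$\omega_1,\dots,\omega_n$ and $s_1^k,\dots,s_{n-1}^k$. (Private randomizations
can be included in $\omega_n$.) A strategy $\tau$ of Nature gives the law of
$j_n$ as a measurable function of the whole past $(\omega_t,i_t,j_t,s_t)_{t<n}$.
Thus $\omega_n$ is the only thing hidden from her, and only until she has
played. We denote by $\overline a_n$ the average of the first $n$ terms of a
sequence $(a_t)$. Throughout, $C\subset\R^d$ is a nonempty closed convex set and
$C^\gamma=\{z:d(z,C)\le\gamma\}$.

\begin{definition}[Blackwell~\cite{Blackwell}]
The set $C$ is approachable if the team has a strategy $\sigma$ such that, for
every $\varepsilon>0$, there is an integer $N$ with
\[\mathbb{P}_{\sigma,\tau}\Big(\sup_{n\ge N}d(\overline\rho_n,C)\ge\varepsilon\Big)
\le\varepsilon\qquad\mbox{for every }\tau.\]
\end{definition}

\subsection{Stationary opponents}
We identify $y\in\Delta(J)$ with the strategy of Nature that draws her actions
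independently with law $y$. Let $A_m$ be the finite set of pure strategies of
the team for $m$ stages: in $\alpha\in A_m$, the action of each member is a
function of his own past signals. A \textsl{protocol} of length $m$ is a lottery
$\pi\in\Delta(A_m)$. We evaluate it by the expected payoff of its last stage,
and we set
\[g_\pi(y)=\E_{\pi,y}[\rho_m],\qquad
\gamma_m=\min_{\pi\in\Delta(A_m)}\ \max_{y\in\Delta(J)}d\big(g_\pi(y),C\big),
\qquad\gamma=\inf_m\gamma_m .\]
In words, the members are given $m-1$ free stages to learn and to communicate
against an unknown stationary opponent, and then they play once.

Each $g_\pi$ is polynomial in $y$. A protocol can be lengthened by adding
initial stages whose signals are ignored. Hence $\gamma_m$ is non-increasing,
and the set $\mathcal G$ of the mappings $g_\pi$, for protocols of all lengths,
is convex. Against a stationary opponent, the first $t$ stages of any strategy
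form a protocol. Therefore
\begin{equation}\label{eqaverage}
\big(y\mapsto\E_{\sigma,y}[\overline\rho_n]\big)\in\mathcal G
\qquad\mbox{for every }\sigma\mbox{ and }n.
\end{equation}

\begin{theorem}\label{thmain}
For every team and every signalling mapping, the following are equivalent:
\begin{enumerate}
\item[i)] $C$ is approachable;
\item[ii)] the team has a strategy $\sigma$ such that
$d\big(\E_{\sigma,y}[\overline\rho_n],C\big)\to0$ for each $y\in\Delta(J)$;
\item[iii)] $\gamma=0$.
\end{enumerate}
More precisely, $C^\gamma$ is always approachable, and there is a probability
$Q$ on $\Delta(J)$ such that
$\int\E_{\sigma,y}\big[d(\overline\rho_n,C)\big]\,dQ(y)\ge\gamma$ for every
$\sigma$ and every $n$.
\end{theorem}

Note that ii) only concerns expected payoffs and requires no uniformity in $y$.
The substance of the theorem is the following transfer result.

\begin{theorem}\label{thtransfer}
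Let $\pi$ be a protocol of length $m$ and $C_\pi$ the convex hull of
$g_\pi(\Delta(J))$. There is a strategy $\sigma_\pi$, which depends neither on
$\rho$ nor on the mapping $s$, such that
\[\E_{\sigma_\pi,\tau}\big[d(\overline\rho_n,C_\pi)\big]\le\frac{c}{\log n}
\qquad\mbox{for every }\tau\mbox{ and }n\ge2,\]
where $c$ depends only on $m$ and on the numbers of actions and signals.
\end{theorem}

Let us first describe the idea. Cut time into long blocks and let $y_b$ be the
empirical distribution of Nature's actions on block $b$. The team runs many
copies of $\pi$, each of which advances by one step per block, at dates that
Nature cannot anticipate. The copies that end in block $b$ then behave as if
Nature had played independently $y_{b-m+1},\dots,y_b$. These $m$ laws differ.
However, when the length of the blocks is itself drawn at random, their product
is on average close to a mixture of i.i.d.\ laws. We begin with this last fact.

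\subsection{From individual sequences to independent draws}
Let $N=2^H$ and $j_1,\dots,j_N\in J$. For $0\le h\le H$, cut $\{1,\dots,N\}$
into $B_h=2^{H-h}$ consecutive blocks of length $2^h$, called blocks of
\textsl{level} $h$. Let $y_{h,b}\in\Delta(J)$ be the empirical distribution of
the $b$-th one, the index $b$ being read modulo $B_h$.

\begin{lemma}\label{lemfinetti}
For every $m\ge1$, with $c_m=4m^2|J|(7+\log_2m)^2$,
\[\sum_{h=0}^H\bigg\|\frac1{B_h}\sum_{b=1}^{B_h}
\Big(y_{h,b-m+1}\otimes\dots\otimes y_{h,b}-y_{h,b}^{\otimes m}\Big)\bigg\|_1
\le c_m .\]
\end{lemma}

The bound does not depend on $H$, although the norms are not squared. This is
due to cancellations in the sum over $b$.

\medskip

\textbf{Proof: } Consider the space of mappings $f:\mathbb Z/N\mathbb Z\to\R^J$
with the inner product
$\langle f,f'\rangle=\frac1N\sum_t\langle f(t),f'(t)\rangle$. Let
$T^vf(t)=f(t-v)$ and $D_v=\mathrm{Id}-T^v$. Define $Y_h(t)=y_{h,b}$ when $t$ is
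in the $b$-th block of level $h$. Put $W_h=Y_h-Y_{h+1}$ for $h<H$ and $W_h=0$
for $h\ge H$. The mapping $Y_H$ is constant and the $W_h$ are martingale
differences, so $\sum_h\|W_h\|^2\le\|Y_0\|^2=1$.

We first claim that, for every integer $u\ge1$,
\begin{equation}\label{eqenergy}
\sum_{h=0}^H\|D_{u2^h}Y_h\|^2\le4(5+\log_2u)^2 .
\end{equation}
Indeed, $W_{h+p}$ is constant on the blocks of level $h+p$. If $u<2^p$, then
$D_{u2^h}W_{h+p}$ vanishes except on the first $u2^h$ points of each of them,
where it is the difference between the values on two consecutive blocks. So, for
every $p\ge0$,
\[\|D_{u2^h}W_{h+p}\|\le2w_p\|W_{h+p}\|,\qquad
w_p=\min\big(1,\sqrt{u2^{-p}}\big).\]
Since $Y_h=Y_H+\sum_{p\ge0}W_{h+p}$, we get
$\|D_{u2^h}Y_h\|\le2\sum_pw_p\|W_{h+p}\|$. Minkowski's inequality and
$\sum_pw_p\le\lceil\log_2u\rceil+(1-2^{-1/2})^{-1}\le5+\log_2u$
give~(\ref{eqenergy}).

Next, iterate the identity $D_v=\frac12D_v^2+\frac12D_{2v}$, as in the classical
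proof of Marchaud's inequality. This gives
$D_v=\sum_{p\ge0}2^{-p-1}D_{2^pv}^2$. The adjoint of $D_v$ is $-T^{-v}D_v$ and
$T^{-v}$ is an isometry, hence for all mappings $G$ and $Y$:
\begin{equation}\label{eqparts}
|\langle G,D_vY\rangle|\le\sum_{p\ge0}2^{-p-1}\|D_{2^pv}G\|\,\|D_{2^pv}Y\| .
\end{equation}

Now fix $h$ and call $e_h$ the $h$-th term of the sum to be bounded. There is
$\varphi:J^m\to\{-1,1\}$, which we extend multilinearly, such that
\[e_h=\frac1N\sum_t\Big[\varphi\big(T^{(m-1)2^h}Y_h(t),\dots,T^{2^h}Y_h(t),Y_h(t)\big)
-\varphi\big(Y_h(t),\dots,Y_h(t)\big)\Big].\]
Changing the arguments one at a time, we obtain
$e_h=-\sum_{r=1}^{m-1}\langle G_r,D_{r2^h}Y_h\rangle$. Here the $j$-th
coordinate of $G_r(t)$ is the value of $\varphi$ when one argument is $j$ and
the $m-1$ others are fixed translates of $Y_h$, evaluated at $t$. On
$\Delta(J)^m$, the mapping $\varphi$ is $1$-Lipschitz in each argument for
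$\|\cdot\|_1$. Comparing norms on $\R^J$ twice, we get
$\|D_vG_r\|\le m|J|\,\|D_vY_h\|$ for every $v$. By~(\ref{eqparts}),
\[e_h\le m|J|\sum_{r=1}^{m-1}\sum_{p\ge0}2^{-p-1}\|D_{r2^p2^h}Y_h\|^2 .\]
Summing over $h$ and using~(\ref{eqenergy}) with $u=r2^p$ yields
\[\sum_he_h\le4m^2|J|\sum_{p\ge0}2^{-p-1}(5+p+\log_2m)^2
=4m^2|J|\big((6+\log_2m)^2+2\big),\]
which is at most $c_m$. $\hfill\Box$

\subsection{From protocols to strategies}
Fix a protocol $\pi$ of length $m$. For $0\le r\le m$, a \textsl{record of rank
$r$} is an element of $Z_r=A_m\times(J\times S)^r$. It consists of a pure
strategy $\alpha$ and of a history of $r$ stages. If $z$ has rank $r<m$, let
$i(z)\in I$ be the profile that $\alpha$ prescribes after this history. To
compute his component of $i(z)$, a member only needs $\alpha$ and his own
signals in $z$.

We define a strategy for $N=2^H$ stages, where $H\ge\max(m,8)$. Let $\Lambda$ be
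the set of integers in $[H/3,2H/3]$, so that $H/4\le|\Lambda|\le H$. Let
$p_r=1/H$ for $1\le r<m$ and $p_m=1-(m-1)/H$. Fix also one default record of
each rank, known to everybody. Each stage $t$ receives a record $z_t$ as
follows.
\begin{enumerate}
\item The device draws a \textsl{label} $(h,r)\in\Lambda\times\{1,\dots,m\}$,
with probability $q_r=p_r/|\Lambda|$.
\item It selects a record $z$ of rank $r-1$. If $r=1$, it draws $z\in A_m$ with
law $\pi$. If $r\ge2$, consider the block of level $h$ that precedes the one
containing $t$. The device draws uniformly a stage $t'$ of that block with label
$(h,r-1)$, and $z=z_{t'}$. If there is no such block or no such stage, $z$ is
the default record.
\item The team plays $i_t=i(z)$, and $z_t=(z,j_t,s_t)\in Z_r$.
\end{enumerate}
In step 2 the device announces the date $t'$, not the content of $z_{t'}$. By
induction, each member knows the pure strategy and his own signals in every
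record. So this is a strategy of the team.

\begin{proposition}\label{propepoch}
Let $\eta=H|Z_m|^{1/2}2^{-H/6}$. Against every strategy of Nature,
\[\E\bigg\|\overline\rho_N-\frac1{|\Lambda|}\sum_{h\in\Lambda}\frac1{B_h}
\sum_{b=1}^{B_h}g_\pi(y_{h,b})\bigg\|\le\frac{4c_m+2m}{H}+4m\eta .\]
\end{proposition}

\textbf{Proof: } For $\nu\in\R^{Z_{r-1}}$ and $y\in\Delta(J)$, define
$\nu*y\in\R^{Z_r}$ by
\[(\nu*y)(z,j,s')=\nu(z)\,y(j)\,s\big(i(z),j\big)[s'] .\]
This operation is linear in each variable and $\|\nu*y\|_1=\|\nu\|_1$. Products
are read from left to right. For $z\in Z_m$, let $\rho(z)$ be the payoff of its
last stage, and extend $\rho$ linearly to $\R^{Z_m}$. Then
$\|\rho(\nu)\|\le\|\nu\|_1$ and $\rho(\pi*y*\dots*y)=g_\pi(y)$.

Fix $h\in\Lambda$ and write $y_b=y_{h,b}$. Define
\[\nu^r_{h,b}=\frac1{2^hq_r}\sum_t\delta_{z_t},\]
where $\delta$ denotes a Dirac mass and $t$ runs over the stages with label
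$(h,r)$ in the $b$-th block of level $h$. At these stages, the record selected
in step 2 is drawn from a law $\lambda^{r-1}_b\in\Delta(Z_{r-1})$ which is
determined before the block begins. We have $\lambda^0_b=\pi$, and
$\lambda^r_{b+1}=\nu^r_{h,b}/\|\nu^r_{h,b}\|_1$ whenever $\nu^r_{h,b}\ne0$.

Given the past, $\omega_t$ and $j_t$ are independent. Thus, for each stage $t$
of the block, the vector
\[q_r^{-1}\,\mathbf 1\{t\mbox{ has label }(h,r)\}\,\delta_{z_t}\]
has mean $\lambda^{r-1}_b*\delta_{j_t}$ conditionally on the past and on $j_t$,
and its second moment is $q_r^{-1}\le H^2$. It follows that
$\nu^r_{h,b}-\lambda^{r-1}_b*y_b$ is an average of $2^h$ martingale differences.
Denoting its $\ell_1$-norm by $\xi^r_b$, we have
\[\E[\xi^r_b]\le\big(|Z_r|H^22^{-h}\big)^{1/2}\le\eta .\]
Since $\lambda^{r-1}_b*y_b$ is a probability,
$\|\lambda^r_{b+1}-\nu^r_{h,b}\|_1=\big|1-\|\nu^r_{h,b}\|_1\big|\le\xi^r_b$, and
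this also holds when $\nu^r_{h,b}=0$. Hence
$\|\lambda^r_{b+1}-\lambda^{r-1}_b*y_b\|_1\le2\xi^r_b$. As $*\,y$ preserves the
$\ell_1$-norm, these errors add up along the ranks, on every play. We obtain
\begin{equation}\label{eqpool}
\E\big\|\nu^m_{h,b}-\pi*y_{b-m+1}*\dots*y_b\big\|_1\le2m\eta
\qquad\mbox{for }m\le b\le B_h .
\end{equation}
For $b<m$, with indices modulo $B_h$, the left-hand side is at most $2$, because
$\E\|\nu^m_{h,b}\|_1=1$. The proportion of such blocks is at most
$m2^{-H/3}\le m\eta$. So the average over $b$ of the left-hand side
of~(\ref{eqpool}) is at most $4m\eta$.

The stages of rank $r<m$ contribute to $\overline\rho_N$ a vector of expected
norm at most $m/H$. Those of rank $m$ contribute exactly
\[\frac{p_m}{|\Lambda|}\sum_{h\in\Lambda}\frac1{B_h}\sum_b\rho(\nu^m_{h,b}),\]
and replacing $p_m$ by $1$ costs at most $m/H$ more. Therefore
$\overline\rho_N$ is, in expectation, within $2m/H+4m\eta$ of
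\[\frac1{|\Lambda|}\sum_{h\in\Lambda}\frac1{B_h}\sum_b
\rho\big(\pi*y_{h,b-m+1}*\dots*y_{h,b}\big).\]
Finally, $\rho(\pi*y_1*\dots*y_m)$ is the image of $y_1\otimes\dots\otimes y_m$
by a linear mapping of norm at most $1$ from $(\R^{J^m},\|\cdot\|_1)$ to $\R^d$.
By Lemma~\ref{lemfinetti}, applied to the realized actions of Nature, replacing
each term by $g_\pi(y_{h,b})$ costs at most $c_m/|\Lambda|\le4c_m/H$.
$\hfill\Box$

\medskip

\textbf{Proof of Theorem \ref{thtransfer}:} By Proposition~\ref{propepoch},
there is a constant $a_m$, depending only on $m$ and on the numbers of actions
and signals, such that
\begin{equation}\label{eqepoch}
\E\big[d(\overline\rho_{2^H},C_\pi)\big]\le a_m/H
\qquad\mbox{for every }H\ge1\mbox{ and every }\tau.
\end{equation}
(For $H<\max(m,8)$ the team plays arbitrarily.) Divide time into epochs
$e=1,2,\dots$ of lengths $N_e=2^{H_e}$, where $H_e=\lceil\log_2(e+1)\rceil$, and
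start the construction afresh in each of them. Then~(\ref{eqepoch}) holds for
the average payoff of each epoch, conditionally on the previous ones.

Since $e+1\le N_e<2(e+1)$, the epoch in progress at stage $n$ and the epochs
$e\le n^{1/4}$ contain $O(\sqrt n)$ stages altogether. The other completed
epochs satisfy $H_e\ge\frac14\log_2n$. By convexity of $d(\cdot,C_\pi)$, the
expected distance at stage $n$ is at most $4a_m/\log_2n+O(n^{-1/2})$.
$\hfill\Box$

\subsection{From strategies to approachability}
\textbf{Proof of Theorem \ref{thmain}:} We first approach $C^\gamma$. Choose
$m(e)\to\infty$ slowly enough that $a_{m(e)}/H_e\to0$. In epoch $e$, apply the
construction to a protocol $\pi$ that achieves $\gamma_{m(e)}$. Since $C$ is
convex, $C_\pi\subset C^{\gamma_{m(e)}}$. Let $d_e$ be the distance from the
average payoff of this epoch to $C^\gamma$, and $d'_e$ its expectation given the
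previous epochs. These variables are uniformly bounded and,
by~(\ref{eqepoch}),
\[d'_e\le\gamma_{m(e)}-\gamma+a_{m(e)}/H_e\longrightarrow0 .\]
If exactly $E$ epochs are completed at stage $n$, then $n\ge E^2/2$ and
\[d(\overline\rho_n,C^\gamma)\le\frac1n\sum_{e\le E}N_ed'_e
+\frac1n\sum_{e\le E}N_e(d_e-d'_e)+O(n^{-1/2}).\]
The first term goes to $0$ uniformly. By Hoeffding--Azuma's inequality, the
probability that $\sum_{e\le E}N_e(d_e-d'_e)\ge\varepsilon E^2/2$ is at most
$\exp(-c'\varepsilon^2E)$, where $c'>0$ does not depend on $\tau$. These bounds
are summable over $E$, so $C^\gamma$ is approachable.

Consider now $\int d(g(y),C)\,dQ(y)$, where $g\in\mathcal G$ and $Q$ is a
probability on $\Delta(J)$. It is convex in $g$ and continuous for the uniform
norm. It is affine and weakly continuous in $Q$, which ranges over a compact
convex set. By the minmax theorem of Sion~\cite{Sion}, some $Q$ satisfies
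\[\inf_{g\in\mathcal G}\int d\big(g(y),C\big)\,dQ(y)
=\inf_{g\in\mathcal G}\max_yd\big(g(y),C\big)=\gamma .\]
With Jensen's inequality and~(\ref{eqaverage}) this gives, for every $\sigma$
and $n$,
\begin{equation}\label{eqdual}
\int\E_{\sigma,y}\big[d(\overline\rho_n,C)\big]\,dQ(y)
\ge\int d\big(\E_{\sigma,y}[\overline\rho_n],C\big)\,dQ(y)\ge\gamma .
\end{equation}

We have shown that iii) implies i). Jensen's inequality shows that i) implies
ii). Finally, ii) implies iii) by dominated convergence in~(\ref{eqdual}).
$\hfill\Box$

\subsection{Remarks on the construction}
\begin{itemize}
\item[a)] The device cannot be removed. Let two members observe everything, with
$I^1=I^2=J=\{0,1\}$, $\rho=\mathbf 1\{i^1=i^2=j\}$ and $C=[1/2,1]$. Playing the
most frequent past action of Nature satisfies ii) and uses no randomness. But if
the members play $1$ independently, with probabilities $x$ and $x'$ known to
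Nature, she holds them down to $\min\{xx',(1-x)(1-x')\}\le1/4$.
\item[b)] Take for $\rho$ the vector of the regrets of a team with respect to
its fixed action profiles, and for $C$ the negative orthant.
Theorem~\ref{thmain} then says that a finite decentralized learning problem,
with shared randomness, has a no-regret strategy against adaptive opponents as
soon as it has one against i.i.d.\ outcomes.
\item[c)] All the learning and all the communication take place at the stages of
rank $r<m$, whose expected frequency is $O(1/\log n)$ for a fixed protocol.
Nature is told afterwards which stages these were. She cannot aim at them,
because the label of each stage is drawn independently of the past.
\end{itemize}

\section{Internal regret in the private monitoring framework}\label{secflags}

\subsection{Flags}
The maximal information of a single player about $y$ is the flag
$(s(i,y))_{i\in I}$. A member of a team also learns what the others can tell
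him, and who can tell him something depends on $y$. For a coalition
$B\subset\{1,\dots,K\}$, let $s^B(i,y)$ be the joint law of the signals of its
members.

\begin{definition}
A coalition $B$ is closed at $y$ if $s^B(i,y)$ depends on $i$ only through
$(i^k)_{k\in B}$. We write $y\sim_ky'$ if there is a coalition $B\ni k$, closed
at $y$, such that $s^B(i,y)=s^B(i,y')$ for every $i\in I$.
\end{definition}

In words, $k$ belongs to a group that hears nothing from the outside and that
could not distinguish $y$ from $y'$, even by pooling its signals.

The whole team is closed at $y$. So is the intersection of two closed coalitions
$B$ and $B'$: as $s^{B\cap B'}$ is a marginal of both $s^B$ and $s^{B'}$, it is
affected neither by the actions outside $B$ nor by those outside $B'$. Hence
there is a smallest coalition $B$ that contains $k$ and is closed at $y$, and
\[\{y':y\sim_ky'\}=\{y'\in\Delta(J):s^B(\cdot,y')=s^B(\cdot,y)\}.\]
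This set is a polytope. We call it the \textsl{flag of member $k$} at $y$.

\begin{example}[A channel that can be jammed]
Nature chooses a bit and decides whether or not to jam. Member 2, who has two
actions, observes both choices. Member 1 receives a blank signal if she jams,
and the action of member 2 otherwise. If the probability of jamming under $y$ is
less than $1$, the flag of member 1 is $\{y\}$. All the remaining $y$ form a
single flag. So, unlike those of a single player, the flags of a member need not
be the fibers of a linear mapping.
\end{example}

\begin{lemma}\label{lemflag}
One has $y\sim_ky'$ if and only if, for every $m$ and every $\alpha\in A_m$, the
signals $(s_1^k,\dots,s_m^k)$ have the same law against $y$ and against $y'$. In
particular, $\sim_k$ is an equivalence relation.
\end{lemma}

\textbf{Proof: } Assume that $y\sim_ky'$, with coalition $B$. The actions of $B$
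are functions of its past signals. Given the whole past, the law of its next
signals depends only on these actions, in the same way under $y$ and $y'$. By
induction, the sequence of signals of $B$ has the same law in both cases.

Conversely, assume that the laws of the signals of $k$ always coincide. Say that
a member $k'\neq k$ \textsl{reaches} $k$ if, for every $\varepsilon>0$, there is
a finite deterministic procedure with the following property: $k'$ alone is
given a bit, and at the end $k$ guesses it from his signals with probability at
least $1-\varepsilon$, whatever the bit, both against $y$ and against $y'$. Let
$B$ consist of $k$ and of the members who reach him. By running such procedures
one after the other, the members of $B$ can forward any given number of their
signals to $k$, with an arbitrarily small probability of error.

Let the team repeat a profile $i$ many times, and then let $B$ forward the
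signals received. This is a pure strategy, after which $k$ holds an arbitrarily
accurate estimate of $s^B(i,y)$ against $y$, and of $s^B(i,y')$ against $y'$.
The estimate has the same law in both cases, so $s^B(i,y)=s^B(i,y')$.

Suppose that $B$ is not closed at $y$. Then $s^B(i,y)\ne s^B(i',y)$ for two
profiles that differ only in the action of some $k'\notin B$. Let $k'$ repeat
his action in $i$ or in $i'$, according to his bit, while the others repeat
theirs. Then $B$ forwards its signals and $k$ tests between the two laws, which
are the same under $y$ and $y'$. So $k'$ reaches $k$, a contradiction.
$\hfill\Box$

\medskip

Let $F^k$ be the set of flags of member $k$, with the quotient topology.
Continuous functions on $F^k$ are identified with continuous functions on
$\Delta(J)$ that are constant on each flag.

\begin{lemma}\label{lemestimate}
The space $F^k$ is compact and Hausdorff. For every continuous $f:F^k\to\R$ and
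every $\varepsilon>0$, there are $m$, $\alpha\in A_m$ and a function
$\widehat f$ of $(s_1^k,\dots,s_m^k)$ such that
$\E_{\alpha,y}|\widehat f-f(y)|\le\varepsilon$ for every $y\in\Delta(J)$.
\end{lemma}

\textbf{Proof: } Consider the polynomials
$y\mapsto\E_{\alpha,y}[\psi(s^k_1,\dots,s^k_m)]$, for all $m$, all
$\alpha\in A_m$ and all real functions $\psi$. They include the constants. They
form an algebra, because two pure strategies run one after the other against $y$
produce independent signals. By Lemma~\ref{lemflag}, they are continuous
functions on the compact space $F^k$ and they separate its points. So $F^k$ is
Hausdorff and, by the Stone--Weierstrass theorem, one of them is uniformly
within $\varepsilon/2$ of $f$. Repeat the corresponding $\alpha$ sufficiently
many times and let $\widehat f$ be the average of the values of $\psi$.
$\hfill\Box$

\subsection{Calibration}
Assume now that at each stage, before playing, member $k$ privately selects a
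forecast $l_n^k$ in a finite set of flags $L^k\subset F^k$. The \textsl{type} of
the stage is the profile $l_n\in L=\prod_kL^k$. Let $N_n(l)$ be the set of
stages $t\le n$ of type $l$. Let $\overline\jmath_n(l)$ and
$\overline\imath^k_n(l)$ be the empirical distributions, on this set, of the
actions of Nature and of member $k$. Note that no member knows $N_n(l)$ in
general.

\begin{theorem}\label{thcalib}
For every $\eta>0$ there are finite sets $L^k\subset F^k$ with the following
property. For any mappings $x^k:L^k\to\Delta(I^k)$, the team has a strategy
$\sigma$ such that, for every $\tau$, $l\in L$ and $k$,
\begin{equation}\label{eqcalib}
\frac{|N_n(l)|}{n}\Big[\big(d(\overline\jmath_n(l),l^k)-\eta\big)^+
+\big\|\overline\imath^k_n(l)-x^k(l^k)\big\|\Big]\longrightarrow0,
\qquad\mathbb P_{\sigma,\tau}\mbox{-as}.
\end{equation}
\end{theorem}

In words, the forecasts of each member are calibrated even when stages are
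sorted according to the forecasts of all the others, and each member remains
free to respond to his forecast as he wishes. By Lemma~\ref{lemflag}, no member
can learn more than his flag.

\medskip

\textbf{Proof: } For $\Gamma\in F^k$, let $O(\Gamma)$ be the set of flags all of
whose points are at distance less than $\eta$ from $\Gamma$. It contains
$\Gamma$. It is open, since its complement is the image of the compact set
$\{y:d(y,\Gamma)\ge\eta\}$. Choose a finite set $L^k$ such that the sets
$O(\Gamma)$, $\Gamma\in L^k$, cover $F^k$, and let $(f_\Gamma)$ be a subordinate
partition of unity. Then $f_\Gamma(y)>0$ implies $d(y,\Gamma)<\eta$.

Consider the auxiliary game where member $k$ chooses $(l^k,i^k)$, signals are
unchanged, and the payoff is $\delta_{(l,i,j)}\in\Delta(L\times I\times J)$. The
sum over $l$ and $k$ of the left-hand sides of~(\ref{eqcalib}) is a continuous
function of the average payoff. Let $C$ be its zero set. It consists of the
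probabilities under which, given any $l$ of positive mass and for every $k$, the
law of $j$ is within $\eta$ of $l^k$ and the law of $i^k$ is $x^k(l^k)$. Since
flags are convex, $C$ is convex. It is enough to prove that $C$ is approachable.

Fix $\varepsilon\in(0,1)$ and use the following protocol. The members estimate
in turn all their functions $f_\Gamma$, as in Lemma~\ref{lemestimate}. Each one
selects the flag $l^k$ with the largest estimate and draws his last action with
law $x^k(l^k)$, using fresh randomness. If all the errors of member $k$ are less
than $1/(2|L^k|)$, then $f_{l^k}(y)>0$. So, with accurate enough estimates, the
event that $d(y,l^k)\le\eta$ for all $k$ has probability at least
$1-\varepsilon$, for every $y$. Conditionally on this event, the law of
$(l,i,j)$ at the last stage belongs to $C$. Hence $\gamma\le2\varepsilon$. As
$\varepsilon$ is arbitrary, Theorem~\ref{thmain} applies. $\hfill\Box$

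\subsection{Internal regret}
As in~\cite{Perchet10}, let member $k$ evaluate his mixed actions through a
function $G^k:\Delta(I^k)\times\Delta(J)\to\R$. We assume that $G^k$ is
continuous and that $G^k(x,y)$ depends on $y$ only through the flag of $k$. His
regret on the stages of type $l$ is
\[\mathcal R^k_n(l)=\max_{x\in\Delta(I^k)}G^k\big(x,\overline\jmath_n(l)\big)
-G^k\big(\overline\imath^k_n(l),\overline\jmath_n(l)\big).\]

\begin{corollary}
For every $\varepsilon>0$ there are finite sets of forecasts and a strategy
$\sigma$ such that, for every $\tau$, $l\in L$ and $k$,
\[\limsup_{n\to\infty}\frac{|N_n(l)|}{n}\Big(\mathcal R^k_n(l)-\varepsilon\Big)\le0,
\qquad\mathbb P_{\sigma,\tau}\mbox{-as}.\]
\end{corollary}

\textbf{Proof: } Choose $\eta$ such that every $G^k$ varies by at most
$\varepsilon/2$ when each of its arguments moves by at most $2\eta$. Apply
Theorem~\ref{thcalib}, with $x^k(l^k)$ a maximizer of $G^k(\cdot,y)$ for
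$y\in l^k$. When the bracket in~(\ref{eqcalib}) is at most $\eta$, we have
$\mathcal R^k_n(l)\le\varepsilon$. So $\mathcal R^k_n(l)-\varepsilon$ is always
at most $2\|G^k\|_\infty/\eta$ times this bracket. $\hfill\Box$

\section{Back to the payoffs}\label{secpayoffs}

\subsection{A one-stage condition}
A single player can approach $C$ if and only if each flag has a response $x$
such that $\rho(x,y)\in C$ for all $y$ compatible with it
(Perchet~\cite{Perchet11}). Here is the counterpart for teams.

\begin{proposition}\label{proponestage}
Assume that for every $\varepsilon>0$ there are continuous mappings
$x^k:F^k\to\Delta(I^k)$ such that
\begin{equation}\label{eqonestage}
\rho\big(x^1(y),\dots,x^K(y),y\big)\in C^\varepsilon
\qquad\mbox{for every }y\in\Delta(J).
\end{equation}
Then $C$ is approachable. The converse holds when payoffs are additive, that is,
when $\rho(i,j)=\sum_k\rho^k(i^k,j)$.
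\end{proposition}

\textbf{Proof: } By Lemma~\ref{lemestimate}, the members can obtain in turn
estimates $\widehat x^k$, which we project on $\Delta(I^k)$, such that
$\sum_k\E\|\widehat x^k-x^k(y)\|_1\le\varepsilon$ for every $y$. At the last
stage they draw their actions independently with laws $\widehat x^k$. This
protocol shows that $\gamma\le2\varepsilon$. So $\gamma=0$ and
Theorem~\ref{thmain} applies.

Conversely, if $C$ is approachable, there is a protocol $\pi$ such that
$g_\pi(y)\in C^\varepsilon$ for all $y$. Let $x^k(y)$ be the law of the last
action of member $k$ against $y$. It is continuous and, by Lemma~\ref{lemflag},
constant on his flags. With additive payoffs, $g_\pi(y)$ is the left-hand side
of~(\ref{eqonestage}). $\hfill\Box$

\begin{example}[Hidden correlation]\label{excopy}
Nature chooses $(a,b)\in\{-1,1\}^2$. Member 1 observes $a$ and member 2 observes
$b$. They choose $i^1,i^2\in\{-1,1\}$, the payoff is $(i^1i^2-ab)/2$ and
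$C=\{0\}$. Repeating one's last signal approaches $C$. Yet the uniform laws on
$\{a=b\}$ and on $\{a=-b\}$ have the same flag for each member,
so~(\ref{eqonestage}) fails for $\varepsilon<1/2$. The team reproduces a
correlation about which neither member knows anything.
\end{example}

\subsection{Undecidability}
For a single player and a rational polyhedron, the condition of~\cite{Perchet11}
is a first-order formula over the reals, hence decidable. Theorem~\ref{thmain}
involves protocols of unbounded length, and Proposition~\ref{proponestage}
involves unknown functions. Something of this kind is unavoidable.

\begin{theorem}
No algorithm decides whether a team can approach the negative orthant. This
holds even with two members, additive rational payoffs, and signals that are
deterministic functions of Nature's action.
\end{theorem}

We use the following result (Paz~\cite{Paz}; see Gimbert and
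Oualhadj~\cite{Gimbert} for a short proof). Let $V$ be a finite set, $v_0\in V$,
$F\subset V$, and let $M_1,\dots,M_R$ be rational stochastic matrices indexed by
$V$. It is undecidable whether some finite product $M$ of these matrices
satisfies $(M\mathbf 1_F)(v_0)>1/2$. Madani, Hanks and Condon~\cite{Madani} used
this problem for Markov decision processes with a hidden state. Our games have
no state, and its role is played by the mixed action of Nature.

\medskip

\textbf{Proof: } Nature chooses $(v,v')\in V\times V$. Member 1 observes $v$ and
chooses $a\in\{0,1\}^V$; member 2 observes $v'$ and chooses $b\in\{0,1\}^V$. Up
to a positive normalizing factor, the coordinates of the payoff are
\[\mathbf 1_F(v)-a(v),\qquad a(v_0)-\tfrac12,\qquad a(v')-b(v'),\qquad
(M_rb)(v)-a(v)\quad(1\le r\le R).\]
Let $W\subset[0,1]^V$ be the closure of the set of vectors $M\mathbf 1_F$, where
$M$ runs over the finite products, including the empty one. We show that
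$\gamma=0$ if and only if $w(v_0)\le1/2$ for every $w\in W$. The result then
follows from Theorem~\ref{thmain}.

Assume that $w(v_0)\le1/2$ on $W$. For $u\in\Delta(V)$, let $w_u$ maximize
$\langle u,\cdot\rangle$ on $W$. Since $\mathbf 1_F\in W$ and $M_rW\subset W$,
the numbers
\[\langle u,\mathbf 1_F-w_u\rangle,\qquad w_u(v_0)-\tfrac12,\qquad
\langle u',w_u-w_{u'}\rangle,\qquad\langle u,M_rw_{u'}-w_u\rangle\]
are non-positive for all $u,u'\in\Delta(V)$. Let the members compute the
empirical distributions $\widehat u$ and $\widehat u'$ of their first $m$
signals, and then play random vectors with means $w_{\widehat u}$ and
$w_{\widehat u'}$. If $y$ has marginals $u$ and $u'$, each coordinate of the
expected payoff is at most
$\E\|\widehat u-u\|_1+\E\|\widehat u'-u'\|_1\le2\sqrt{|V|/m}$. Hence $\gamma=0$.

Conversely, assume that $\gamma=0$. Take a protocol such that all the
coordinates of the expected payoff are at most $\varepsilon$, for every $y$. The
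expected last action of member 1 depends only on the first marginal $u$ of $y$;
call it $a_u$. Define $b_{u'}$ similarly, and let $f(u)=\langle u,a_u\rangle$.
Use the coordinate $(M_rb)(v)-a(v)$ with $y=u\otimes uM_r$, and then the
coordinate $a(v')-b(v')$ with $y=uM_r\otimes uM_r$. This gives
\[f(u)\ge\langle uM_r,b_{uM_r}\rangle-\varepsilon\ge f(uM_r)-2\varepsilon .\]
The first two coordinates give $f(u)\ge\langle u,\mathbf 1_F\rangle-\varepsilon$
and $f(\delta_{v_0})\le1/2+\varepsilon$. So every product $M$ of $n$ matrices
satisfies $(M\mathbf 1_F)(v_0)\le1/2+(2n+2)\varepsilon$. It remains to let
$\varepsilon$ go to $0$. $\hfill\Box$

\subsection{Games with incomplete information}
A state $\theta$ is drawn once and for all from a finite set $\Theta$, with law
$p$. It is told to Nature, now an informed player, but not to the team. The
state determines the signalling mapping $s^\theta$ and a real payoff
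$\rho^\theta$, which the team minimizes and Nature maximizes. A number $v$ is
the \textsl{uniform value} if, for every $\varepsilon>0$, each side has one
strategy that guarantees $v$ up to $\varepsilon$, in expected average payoff, in
all sufficiently long games.

For $K=1$ the uniform value exists, by the theorem of Aumann and
Maschler~\cite{AumannMaschler} (see also Kohlberg~\cite{Kohlberg}). Their
argument follows the martingale of the beliefs of the uninformed player, whereas
the members of a team have no common belief. Let $g^\theta_\pi$ be the mapping
$g_\pi$ in state $\theta$.

\begin{theorem}
For every team and all signalling mappings, the uniform value exists and equals
\[v(p)=\inf_\pi\sum_{\theta\in\Theta}p(\theta)\max_{y\in\Delta(J)}g^\theta_\pi(y),\]
where $\pi$ runs over the protocols of all lengths. The informed player
guarantees $v(p)$ in the games of every length by drawing one mixed action, with
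a law that depends on $\theta$, and repeating it forever.
\end{theorem}

\textbf{Proof: } The strategy $\sigma_\pi$ of Theorem~\ref{thtransfer} depends
neither on payoffs nor on the signalling mapping, so it can be played without
knowing $\theta$. In state $\theta$ it ensures
$\E[\overline\rho_n]\le\max_yg^\theta_\pi(y)+c/\log n$. Hence the team
guarantees $v(p)$ up to any $\varepsilon$.

The families $(g^\theta_\pi)_\theta$ form a convex set. As in the proof of
Theorem~\ref{thmain}, the minmax theorem gives probabilities $Q^\theta$ on
$\Delta(J)$ such that
$\sum_\theta p(\theta)\int g^\theta_\pi\,dQ^\theta\ge v(p)$ for every $\pi$. If
Nature draws $y$ with law $Q^\theta$ and repeats it, the first $t$ stages of any
strategy of the team form a protocol. So the expected payoff of every stage is
at least $v(p)$. $\hfill\Box$

\subsection{The error term}
We finally check that the order $1/\log n$ in Theorem~\ref{thtransfer} is the
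right one. Keep the actions and signals of Example~\ref{excopy}, and take
\[\rho=\tfrac14\big(i^1-a,\ i^2-b,\ i^1b-i^2a\big).\]
The protocol of length 2 in which each member repeats his signal has
$g_\pi\equiv0$, so $C_\pi=\{0\}$.

\begin{proposition}
For every $n$, Nature has a strategy $\tau$ such that
$\E_{\sigma,\tau}\|\overline\rho_n\|\ge1/(6\lceil\log_2(n+1)\rceil)$ for every
$\sigma$.
\end{proposition}

The proof uses the dyadic factorization of the matrix of the signs of $t-t'$.
The logarithm is the one in the norm of the triangular projection (Kwapie\'n and
Pe\l czy\'nski~\cite{Kwapien}).

\medskip

\textbf{Proof: } Let $H=\lceil\log_2(n+1)\rceil$, and let $1,\dots,n+1$ be the
first leaves, from left to right, of a complete binary tree of depth $H$. Attach
independent standard Gaussian pairs $(\xi,\zeta)$ to the internal nodes. A node
contributes $(\xi,\zeta)$ to the leaves of its left subtree and $(-\zeta,\xi)$
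to those of its right subtree. Let $(X_t,Y_t)$ be the sum of the contributions
received by leaf $t$. All these variables have variance $H$. For $t'<t$, only
the node that separates $t'$ from $t$ contributes to the cross covariances, so
\[\E[X_{t'}Y_t]=1\qquad\mbox{and}\qquad\E[Y_{t'}X_t]=-1 .\]
Let $a_t$ and $b_t$ be the signs of $X_t$ and $Y_t$. Nature plays $(a_t,b_t)$ at
stage $t\le n$. With $\kappa=\frac2\pi\arcsin(1/H)$, we have
$\E[a_tb_{n+1}]=\kappa$ and $\E[b_ta_{n+1}]=-\kappa$.

The centered Gaussian vectors $(X_1,\dots,X_{t-1},Y_t)$ and
$(X_1,\dots,X_{t-1},Y_{n+1})$ have the same covariances, hence the same law.
Since $i^1_t$ depends only on $a_1,\dots,a_{t-1}$ and on the device,
$\E[i^1_tb_t]=\E[i^1_tb_{n+1}]$. In the same way,
$\E[i^2_ta_t]=\E[i^2_ta_{n+1}]$. Therefore, with $U=(-b_{n+1},a_{n+1},1)$ and
for every $t\le n$,
\[4\,\E\langle\rho_t,U\rangle=\E[a_tb_{n+1}]-\E[b_ta_{n+1}]=2\kappa .\]
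Since $\|U\|=\sqrt3$, averaging over $t$ gives
$\E\|\overline\rho_n\|\ge\kappa/(2\sqrt3)\ge1/(6H)$. $\hfill\Box$

\section*{Concluding remarks}
For one player, calibration reduces arbitrary opponents to stationary ones by
means of a forecast. The reduction remains valid for teams, even when no member
can make the relevant forecast. Two questions are left open. First,
Theorem~\ref{thtransfer} bounds the expected distance to $C$ by
$\gamma_m+c/\log n$, where $c$ depends on $m$. We give no general bound on the
speed at which $\gamma_m$ converges, and we do not know whether $\gamma$ can be
computed to any prescribed accuracy. Second, without a device the members must
extract their correlation from the signals, as in~\cite{GossnerTomala}.
Stationary opponents are then no longer the worst ones, and a different
characterization is needed.

\end{document}
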